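# On Distributed Learning under Gradual and Abrupt Concept Drifts: Excess-Risk Bounds for Every Random Walk and Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of online learners that track a minimizer following a random walk. For every increment distribution, every network and every node, we determine the optimal asymptotic excess-risk up to a factor that depends only on the conditioning of the problem and the dimension of the drift. The upper bound has a universal constant and recovers the known covariance-based bound for diffusion strategies, up to that constant, as a special case. For rare jumps of variance $\delta$, it improves the order $\sqrt\delta$ to the optimal order $\delta\log(1/\delta)$.

## 1. Introduction

A learner facing a drifting concept must decide how much of its past to trust. Old samples suppress gradient noise, but they describe a minimizer that has since moved. In a network, samples from distant nodes are also old by the time their information arrives. The cost of this compromise is measured by the *excess-risk*, the gap between the learner's risk and the smallest risk currently attainable.

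Towfic, Chen and Sayed [1] analyzed diffusion strategies with step-size $\mu$ for a minimizer in $\mathbb R^M$ whose increments have covariance $Q$. Their main result (Theorem 4, in its most favorable case of no gradient sharing) states that, for small $\mu<2\lambda_{\min}/(\lambda_{\max}^2+\alpha)$, the excess-risk at node $k$ asymptotically obeys

$$
\mathrm{ER}_k(i)\le \frac{\lambda_{\max}}{4\lambda_{\min}}\Big(\mu\sigma_v^2+\frac{\operatorname{Tr}Q}{\mu}\Big)+\frac{M\lambda_{\max}}2\operatorname{Tr}Q. \tag{1}
$$

Here $\lambda_{\min},\lambda_{\max}$ bound the Hessians, and $\sigma_v^2,\alpha$ bound the gradient noise. Vlaski, Rizk and Sayed [2] extended this trade-off to mean-square contractive algorithms, and [3] treats a single learner under drift that need not have zero mean. Recent lower bounds [4, 5] concern the worst drift within a variation budget. These results summarize the drift by one moment or budget, so they do not distinguish many small moves from a few large ones of the same total size. The refined network analyses in [6, 7] concern stationary problems.

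Methods that adapt their memory do make this distinction [8, 9, 10]. The closest is that of Huang and Wang [10]. It bounds the cumulative regret of a single learner with light-tailed gradients, optimally up to logarithmic factors and without knowledge of the drift. Change detection under heavy tails is studied in [11]. An error of order $\delta\log(1/\delta)$ is classical for filtering a slowly switching finite Markov chain [12].

In comparison with these works, we bound the excess-risk at each large time and at each node of an arbitrary network, with only two moments of the gradient noise. Our lower bound holds for each increment distribution separately, and no logarithmic gap remains. We borrow several tools:

- selection among scales, from Lepski [14];
- the metric median, from [15, 16];
- restarts with growing sample sizes, as in [17];
- batch collection over a tree, as in [18];
- the splitting and recentering of increments, from Aurzada and Dereich [13], who showed that a logarithmic moment like the one in (10) below governs the coding complexity of Lévy processes.

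The lower bound combines the Hájek projection [19] with the Chapman–Robbins inequality [20], used as in Brown and Low [21].

Our question is: which property of the drift determines how well a node can track it? The answer is the mean of the squared increment multiplied by the time the node needs to detect an increment of that size.

## 2. Problem Formulation and Algorithm

Consider a connected undirected network of $N$ nodes. At each time $i\ge1$, node $k$ receives one sample, exchanges messages once with its neighbors, and forms an estimate $w_{k,i}$. The sample provides an approximation $\widehat\nabla J_{k,i}(\cdot)$ to the gradient of a risk $J_{k,i}$. As in [1], all risks at time $i$ share a minimizer $w_i^o=w_{i-1}^o+q_i$, and

$$
\mathrm{ER}_k(i)=\mathbb E\{J_{k,i}(w_{k,i-1})-J_{k,i}(w_i^o)\}.
$$

We write $q$ for a generic increment.

Let $V_k(R)$ be the number of nodes within $R$ hops of $k$. Define the *collection time*

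$$
T_k(n)=\min_{R=0,1,2,\dots}\Big\{R+\frac n{V_k(R)}\Big\},\qquad n>0. \tag{2}
$$

The function $T_k(n)$ is nondecreasing and $T_k(n)/n$ is nonincreasing. Moreover, $T_k(1)=1$ and $n/N\le T_k(n)\le n$.

For an integer $n\ge1$, a *round of size $n$* works as follows. Node $k$ sends query points along a shortest-path tree to the ball whose radius $R$ attains (2). The nodes in the ball evaluate gradients on $n$ fresh samples, assigned in advance, and the sums travel back. This takes $2R+\lceil n/V_k(R)\rceil\le3T_k(n)$ steps, and we pad it to $\lfloor3T_k(n)\rfloor$ steps. No sample leaves its node.

The algorithm has a step-size $\mu$, an accuracy $\varepsilon>0$ and a center $c\in\mathbb R^M$. With the constants of Assumptions 1–2 below, put

$$
s^2=\frac{\mu\sigma_v^2}{\lambda_{\min}},\qquad \Lambda=\max\Big\{0,\Big\lceil\log_2\frac s\varepsilon\Big\rceil\Big\},\qquad K=\Big\lceil\frac{16}{\mu\lambda_{\min}}\Big\rceil .
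$$

For each level $l\ge0$, put

$$
r_l=2^{l+8}\varepsilon,\quad m_l=4^{(\Lambda-l)_+},\quad p_l=6\Big\lfloor\frac{l+1}{1+(l-\Lambda)_+}\Big\rfloor,\quad n_l=2p_lm_l,\quad \tau_l=K\lfloor3T_k(n_l)\rfloor .
$$

The *median* of $2p-1$ vectors is the one among them that centers the smallest ball containing $p$ of them. We write $\Pi_{x,r}$ for projection onto the ball with center $x$ and radius $r$.

**Algorithm 1: Multiscale tracking at node $k$.**

Let $\bar q=c+\mathbb E[(q-c)\mathbf 1\{\|q-c\|\le\varepsilon\}]$, and work at time $i$ in the coordinates $w-i\bar q$. Each level $l=0,\dots,2\Lambda$ keeps a vector $e_l$, initially $w_{k,0}$. Set $e_l\equiv e_{2\Lambda}$ for $l>2\Lambda$. The levels run in parallel, and level $l$ repeats the following *epoch* of $\tau_l$ steps.

1. Let $\phi$ be the current value of $e_{l+1}$. Start $2p_l-1$ ordinary runs at $\phi$. If $l<\Lambda$, also start one *full* run at $\phi$.
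2. Perform $K$ rounds of size $n_l$. In each round, every run subtracts from its iterate $\mu$ times the average approximate gradient over its batch. Ordinary runs use disjoint batches of $m_l$ samples. The full run uses all $n_l$ samples.
3. Let $\psi$ be the median of the ordinary end points. If $l\ge\Lambda$, set $e_l=\psi$. Otherwise set $e_l=\Pi_{\phi,3r_l}\big(\Pi_{\psi,r_l/4}(w^{\rm full})\big)$, where $w^{\rm full}$ is the end point of the full run.

At the end of each time $i$, let $\hat\jmath$ be the least $j\ge0$ such that $\|e_l-e_{l+1}\|\le3r_l$ for all $l\ge j$. Output $w_{k,i}=e_{\hat\jmath}+(i+1)\bar q$.

All nodes may run the algorithm at once, each with its own parameters. For symmetric $q$ and $c=0$, we have $\bar q=0$.

## 3. Excess-Risk, Tracking Index, and Main Assumptions

The *environment* consists of all risks and minimizers.

**(Assumption 1)** *For all $k,i,w$, we have $\lambda_{\min}I\le\nabla^2J_{k,i}(w)\le\lambda_{\max}I$, where $\lambda_{\min}>0$.*

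It follows that

$$
\mathrm{ER}_k(i)\le\tfrac12\lambda_{\max}\,\mathbb E\|w_{k,i-1}-w_i^o\|^2. \tag{3}
$$

**(Assumption 2)** *Given the environment, the samples are independent. For every $w$, the noise $\widehat\nabla J_{k,i}(w)-\nabla J_{k,i}(w)$ has conditional mean zero and conditional second moment at most $\alpha\|w-w_i^o\|^2+\sigma_v^2$, where $\alpha\ge0$ and $\sigma_v>0$.*

This is the relative-plus-absolute noise model of [1], with independent sampling added. Independence across nodes is needed only for pooling. Without it, each node can use its own samples, and Theorem 1 holds with $T_k(n)=n$.

**(Assumption 3)** *The increments are identically distributed with mean zero and covariance $Q\ne0$. Each $q_i$ is independent of the environment up to time $i-1$. The vectors $w_{k,0}$ are deterministic, and $\mathbb E\|w_0^o\|^2<\infty$.*

The shapes of the risks may vary over nodes and time, and may depend on the past of the walk.

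For $x>0$, define

$$
\rho(x)=\frac{\log(1+x^2/\varepsilon^2)}{\log(1+x^2/s^2)},\qquad \nu(x)=\max\{1,\rho(x)\}, \tag{4}
$$

and let $\rho(0)=s^2/\varepsilon^2$. Informally, $\nu(x)$ is the batch size needed to detect a move of size $x$ while keeping the cost of false alarms near $\varepsilon^2$.

If $\varepsilon\ge s$, then $\nu\equiv1$. If $\varepsilon<s$, then $\nu=\rho$ is nonincreasing. Indeed, for $a>1$ the function $y\mapsto\log(1+a(e^y-1))$ is concave and vanishes at zero; take $a=s^2/\varepsilon^2$ and $y=\log(1+x^2/s^2)$.

For any $\mu>0$, the *tracking index* of node $k$ is

$$
\boxed{\ \Psi_k(\mu)=\inf_{\varepsilon>0,\;c}\{\varepsilon^2+\Phi(\varepsilon,c)\},\qquad \Phi(\varepsilon,c)=\frac{\mathbb E\big[\|q-c\|^2\,T_k(\nu(\|q-c\|))\big]}{\mu\lambda_{\min}}\ } \tag{5}
$$

The function $x^2T_k(\nu(x))$ is nondecreasing, because both $x^2\nu(x)$ and $T_k(\nu(x))/\nu(x)$ are. Since $\|q\|\le\max\{\|q-c\|,\|q+c\|\}$, we get

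$$
\Phi(\varepsilon,0)\le2\Phi(\varepsilon,c)\quad\text{for symmetric }q. \tag{6}
$$

## 4. Non-Stationary Environments

In this section and the appendices, $\lesssim$ hides only universal constants.

**Theorem 1 (Asymptotic ER bound for every drift distribution).** *Let Assumptions 1–3 hold, and let*

$$
0<\mu\le\mu_{\max}:=\frac{\lambda_{\min}}{\lambda_{\min}\lambda_{\max}+3\alpha}.
$$

*If $\Phi(\varepsilon,c)\le\varepsilon^2$, then Algorithm 1 satisfies $\limsup_i\mathrm{ER}_k(i)\lesssim\lambda_{\max}\varepsilon^2$. In particular, $\varepsilon$ and $c$ can be chosen so that*

$$
\limsup_{i\to\infty}\mathrm{ER}_k(i)\le C\,\lambda_{\max}\Psi_k(\mu), \tag{7}
$$

*where $C$ is a universal constant.*

*Proof.* Fix a large time $i$, and let $X_l=\|e_l-w_i^o\|$ in the moving coordinates. Appendix A declares certain levels *clean*, and a clean level has $X_l\le r_l$. It splits the event that level $l$ is not clean into events $A_l$ and $S_l$, where $S_l$ is empty for $l\ge\Lambda$. Lemmas 3–5 there give

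$$
\sum_l4^l\,\mathbb P(A_l)\lesssim1,\qquad \mathbb P(S_l,\ X_l\le5r_l)\lesssim8^{-l},\qquad \sum_{l=1}^\Lambda\mathbb E\big[X_l^2\mathbf 1\{l\text{ clean},\,S_{l-1}\}\big]\lesssim\varepsilon^2. \tag{8}
$$

Let $j$ be the least index such that all levels $l\ge j$ are clean. It is almost surely finite by the Borel–Cantelli lemma. Consecutive clean levels pass the test of the algorithm, so $\hat\jmath\le j$. Let $X=X_{\hat\jmath}$. There are three cases.

- If $j=0$, then $X\le r_0$.
- If $\hat\jmath=j\ge1$, then $X=X_j\le2r_{j-1}$, and $A_{j-1}$ or $S_{j-1}$ occurs.
- If $\hat\jmath<j$, then level $j-1$ passes its test but is not clean. Hence $X_{j-1}\le5r_{j-1}$ and $X\le r_j+3\sum_{l<j}r_l\le8r_{j-1}$.

Consequently,

$$
X^2\le r_0^2+64\sum_lr_l^2\big(\mathbf 1\{A_l\}+\mathbf 1\{S_l,\,X_l\le5r_l\}\big)+\sum_{l=1}^\Lambda X_l^2\mathbf 1\{l\text{ clean},\,S_{l-1}\},
$$

and (8) gives $\mathbb EX^2\lesssim\varepsilon^2$. The next increment satisfies $\mathbb E\|q-\bar q\|^2\le4\mathbb E\|q-c\|^2\le4\Phi(\varepsilon,c)\le4\varepsilon^2$. The first claim now follows from (3).

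For (7), choose $\varepsilon_0,c$ such that $\varepsilon^2:=\varepsilon_0^2+\Phi(\varepsilon_0,c)\le2\Psi_k(\mu)$. Since $\Phi$ is nonincreasing in its first argument, $\Phi(\varepsilon,c)\le\varepsilon^2$. ∎

The particular choice $\varepsilon=s$, $c=0$ in (5) gives

$$
\lambda_{\max}\Psi_k(\mu)\le\frac{\lambda_{\max}}{\lambda_{\min}}\Big(\mu\sigma_v^2+\frac{\operatorname{Tr}Q}\mu\Big). \tag{9}
$$

Every step-size allowed in (1) is at most $6\mu_{\max}$. Thus (7), applied with $\mu/6$, is never worse than (1) by more than a universal factor, and it has no term proportional to $M$.

The gain comes from smaller $\varepsilon$. Suppose that $\|q\|\le s$ and that the network has diameter $D$. Using $T_k(n)\le D+n/N$ and $\log(1+y)\ge y/2$ on $[0,1]$, we obtain

$$
\Psi_k(\mu)\le\inf_{\varepsilon>0}\Big\{\varepsilon^2+\frac{2\sigma_v^2}{N\lambda_{\min}^2}\,\mathbb E\log\Big(1+\frac{\|q\|^2}{\varepsilon^2}\Big)\Big\}+\frac{(D+1)\operatorname{Tr}Q}{\mu\lambda_{\min}}. \tag{10}
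$$

In the trade-off between noise and drift, a logarithmic moment has replaced the second moment. The next result shows that the index (5) is also necessary.

**Theorem 2 (Lower bound for every drift distribution).** *Fix a network, constants $0<\lambda_{\min}\le\lambda_{\max}$ and $\sigma_v>0$, and an increment distribution as in Assumption 3. Let $d=\operatorname{rank}Q$. There is a problem with quadratic risks that satisfies Assumptions 1–3 with $\alpha=0$, and on which every algorithm has, at every node $k$,*

$$
\limsup_{i\to\infty}\mathrm{ER}_k(i)\ge\frac{10^{-6}}d\,\lambda_{\max}\Psi_k(1/\lambda_{\min}).
$$

*This holds even for randomized algorithms that know all distributions, forward raw samples, and exchange unlimited messages three times per step.*

*Proof.* See Appendix B. ∎

Let $\mathrm{ER}_k^\star$ be the infimum over algorithms of the worst value of $\limsup_i\mathrm{ER}_k(i)$. The worst case is over problems satisfying Assumptions 1–3 with the given network, constants and increment distribution.

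**Theorem 3 (Optimal excess-risk).** *With $\kappa=\lambda_{\max}/\lambda_{\min}+3\alpha/\lambda_{\min}^2$,*

$$
\frac{10^{-6}}d\le\frac{\mathrm{ER}_k^\star}{\lambda_{\max}\Psi_k(1/\lambda_{\min})}\le C\kappa .
$$

*Proof.* The left inequality is Theorem 2. We have $\mu_{\max}\lambda_{\min}=1/\kappa\le1$, and $\nu$ is nondecreasing in $\mu$. Hence $\Psi_k(\mu_{\max})\le\kappa\Psi_k(1/\lambda_{\min})$, and (7) gives the right inequality. ∎

Every distribution of $\|q\|$ is realized by a symmetric drift along a line, for which $d=1$. In view of (6), the worst case for a given distribution of $\|q\|$ is therefore determined with no dependence on dimension.

## 5. Illustrative Examples

Fix the network and the constants in Assumptions 1–2. Let $q$ be symmetric along a line with $\|q\|\le1$, and let $\delta=\operatorname{Tr}Q\to0$. In this section, $\asymp$ may hide the fixed quantities. Then $T_k(n)\asymp n$, and $x^2/\log(1+x^2/s^2)\asymp1$ on $(0,1]$. Theorem 3 and (6) give

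$$
\mathrm{ER}_k^\star\asymp\inf_{\varepsilon>0}\big\{\varepsilon^2+\mathbb E\log(1+\|q\|^2/\varepsilon^2)\big\}. \tag{11}
$$

### 5.1. Gradual Concept Drift

If $\|q\|=\sqrt\delta$, then (11) has order $\sqrt\delta$. This is also the order of (1) at its best step-size.

### 5.2. Instantaneous Concept Drift

If $\|q\|=1$ with probability $\delta$ and $q=0$ otherwise, then (11) has order $\delta\log(1/\delta)$. The bound (1) remains of order $\sqrt\delta$.

This gap cannot be closed by a better analysis of diffusion. On the problem of Theorem 2, the strategies of [1] are affine in the samples, so their excess-risk depends on the drift only through $Q$. It therefore equals their excess-risk under the gradual drift with the same $Q$. One diffusion iteration moves information at most three hops, so Theorem 2 applies. Their asymptotic excess-risk is thus at least of order $\sqrt\delta$, for every step-size and all combination matrices.

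### 5.3. Drift at All Scales

Fix $0<a<2$, and let $\mathbb P(\|q\|>x)=(\xi/x)^a$ for $\xi\le x<1$. Then $\delta\asymp\xi^a$. Integration by parts shows that the expectation in (11) has order $(\xi/\varepsilon)^a$ for $\xi\le\varepsilon\le1/2$. Hence $\mathrm{ER}_k^\star\asymp\delta^{2/(2+a)}$. Every exponent between $1/2$ and $1$ occurs, while diffusion cannot do better than $1/2$.

## 6. General Discussion

The index (5) separates the roles of the noise and the network. The noise determines how many samples $\nu(x)$ reveal a move of size $x$. The network determines how long it takes to collect them. No spectral gap enters.

Scale selection by itself only guarantees an error as small as the confidence radius, which can cost an extra logarithm. The two projections in Algorithm 1 remove this loss. The inner projection combines the reliability of the median with the variance of the full batch. The outer projection prevents a slow level from partly absorbing a large jump, so that the level is visibly wrong and gets rejected.

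The improvement has costs. For each node it serves, Algorithm 1 maintains $O((\Lambda+1)^2)$ iterates and evaluates $O(\Lambda+1)$ gradients per sample. It needs routing trees, and $\varepsilon$ and $\bar q$ must be tuned to the drift, as $\mu$ must be in (1). The universal constants are large and have not been optimized. The exact dependence on $\kappa$ and $d$ in Theorem 3 remains open.

## 7. Conclusion

The covariance of a random-walk drift does not determine how well it can be tracked. For fixed conditioning and drift dimension, the index (5) does so up to constants, for every increment distribution and at every node of every network.

## Appendix A. Mean-Square-Error Analysis

Assume the hypotheses of Theorem 1, including $\Phi(\varepsilon,c)\le\varepsilon^2$. Write $\lambda=\lambda_{\min}$ and $T=T_k$. In the moving coordinates, the increment at time $t$ is $a_t+b_t$, where

$$
b_t=(q_t-c)\mathbf 1\{\|q_t-c\|>\varepsilon\},\qquad a_t=q_t-\bar q-b_t .
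$$

Thus $\mathbb Ea_t=0$ and $\|a_t\|\le2\varepsilon$. Put $v=\mathbb E\|a_t\|^2$.

All levels $l\ge2\Lambda$ have $p_l=6$, $m_l=1$ and no projections. We may therefore regard every level $l\ge0$ as executing steps 1–3, with the levels $l\ge2\Lambda$ using identical samples.

### A.1. Scales

For $l\ge0$ and $j\ge1$, define

$$
\theta_l=\frac{T(n_l)}{\mu\lambda},\quad \pi_j=\mathbb P(2^{j-1}\varepsilon<\|b_t\|\le2^j\varepsilon),\quad \omega_j=4^j\theta_j\pi_j,\quad \eta_l=\theta_l\,\mathbb P(\|b_t\|>16r_l).
$$

**Lemma 1.**

(a) $\tau_l\lesssim\theta_l$, and $\theta_{l+1}\le\theta_l\le4\theta_{l+1}$.

(b) $\theta_0v\lesssim\varepsilon^2$, and $\sum_j\omega_j\lesssim1$.

(c) For $n=1,2,4$, we have $\theta_l\,\mathbb E[\|b_t\|^n\mathbf 1\{\|b_t\|\le16r_l\}]\lesssim\varepsilon^n\sum_{j\le l+12}2^{(n-2)j}\omega_j$.

(d) $\eta_l\lesssim4^{-l}$, $\ \sum_{l\ge\Lambda}4^l\eta_l\lesssim1$, and $\sum_{l<\Lambda}4^l\eta_l/(l+1)\lesssim1$.

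*Proof.* For $l\le\Lambda$, we have $n_l=12(l+1)4^{\Lambda-l}$. For $\Lambda\le l\le j$, the inequality $\lfloor y\rfloor\ge y/2$ for $y\ge1$ gives $n_j\le n_l\le2(j-l+1)n_j$. These facts, the properties of $T$, and $K\le17/(\mu\lambda)$ prove (a).

For (b), we claim that $n_0\lesssim\nu(x)$ for $x\le\varepsilon$, and that $n_j\lesssim\nu(x)$ for $2^{j-1}\varepsilon<x\le2^j\varepsilon$. If $\Lambda=0$, every $n_j$ equals $12$. Otherwise $s>2^{\Lambda-1}\varepsilon$. In the first range, $\rho(x)\ge s^2/(2\varepsilon^2)\gtrsim n_0$. In the second,

$$
\rho(x)\ge\frac{\log(1+4^{j-1})}{\log(1+4^{j-\Lambda+1})}\gtrsim n_j .
$$

Inserting the claim into $\Phi(\varepsilon,c)\le\varepsilon^2$ gives (b).

Part (c) holds because $16r_l=2^{l+12}\varepsilon$ and $\theta_l\lesssim\theta_j$ for $j\le l+12$.

For (d), use $\eta_l\le\theta_l\sum_{j>l}\pi_j$. The first bound follows because $4^l\theta_l$ is nondecreasing. The other two follow from (b), by exchanging sums and using

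$$
\sum_{\Lambda\le l<j}4^l\theta_l\lesssim4^j\theta_j,\qquad \sum_{l<\min(j,\Lambda)}\frac{4^l\theta_l}{l+1}\le4^j\theta_j .
$$

The left inequality holds since $\theta_l\le2(j-l+1)\theta_j$ in its range. For the right one, $4^l\theta_l/(l+1)$ is proportional to $T(n_l)/n_l$ for $l\le\Lambda$, and so is nondecreasing there. With $j_*=\min(j,\Lambda)$, the sum is thus at most $4^{j_*}\theta_{j_*}\le4^j\theta_j$. ∎

### A.2. Local MSE Recursions

Consider an epoch of level $l$ that starts at time $t_0$, and a time $t$ with $\tau_l\le t-t_0<2\tau_l$. Let $\mathcal F$ be generated by the whole environment and the samples up to $t_0$. Put

$$
X'=\|\phi-w_{t_0}^o\|,\qquad B=\sum_{t_0<u\le t}\|b_u\|,\qquad \gamma=\exp(-8).
$$

**Lemma 2.** *There is a function $Y\ge0$ of the environment such that $\mathbb EY^4\lesssim(l+1)\varepsilon^4$ and $\|w_t^o-w_{t_0}^o\|\le B+Y$, and such that the end point $w$ of each run with batch size $n$ satisfies*

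$$
\big(\mathbb E[\|w-w_t^o\|^2\mid\mathcal F]\big)^{1/2}\le\gamma X'+\frac s{\sqrt n}+2B+Y. \tag{12}
$$

*Proof.* Let round $h=0,\dots,K-1$ occupy $(t_h,t_{h+1}]$. Write $a(I)$, $b(I)$ and $\Delta(I)=a(I)+b(I)$ for sums of increments over an interval $I$.

For a sample $x$ taken at time $u=u(x)$ with risk $J_x$, let $G_x(z)=z-\mu\nabla J_x(w_u^o+z)$. Since $\mu\lambda_{\max}\le1$, this map is $(1-\mu\lambda)$-Lipschitz. It also fixes zero. The difference $z_h$ between the iterate and $w_{t_h}^o$ obeys

$$
z_{h+1}=\operatorname{avg}_x\big[G_x(z_h-\Delta(t_h,u])-\Delta(u,t_{h+1}]\big]-\mu\bar v_h,
$$

where the average is over the batch and $\bar v_h$ is the averaged noise. Define functions of the environment by $y_0=0$ and

$$
y_{h+1}=\operatorname{avg}_x\big[G_x(y_h-a(t_h,u])-a(u,t_{h+1}]\big],\qquad Y_h^2=\operatorname{avg}_x\|y_h-a(t_h,u]\|^2 .
$$

Let $B_h$ be the part of $B$ from round $h$, and let $D_h^2=\mathbb E[\|z_h-y_h\|^2\mid\mathcal F]$. Assumption 2 and the inequality $\mu^2(\lambda^2+3\alpha)\le\mu\lambda\le1$ give

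$$
\begin{aligned}
D_{h+1}^2&\le\big((1-\mu\lambda)D_h+B_h\big)^2+\frac{\mu^2\sigma_v^2}n+3\alpha\mu^2(D_h^2+Y_h^2+B_h^2)\\
&\le\big(\sqrt{1-\mu\lambda}\,D_h+2B_h\big)^2+\mu\lambda\Big(\frac{s^2}n+Y_h^2\Big).
\end{aligned}
$$

By induction, $D_h$ exceeds the solution of the last recursion with all $B_h=0$ by at most $2\sum_{h'<h}B_{h'}$. Therefore

$$
D_K\le\gamma X'+\frac s{\sqrt n}+\bar Y+2\sum_hB_h,\qquad \bar Y^2=\mu\lambda\sum_{h<K}(1-\mu\lambda)^{K-1-h}Y_h^2 .
$$

Let $Y$ be the maximum over the runs of $\bar Y+\|y_K-a(t_K,t]\|+\|a(t_0,t]\|$. Then (12) and the displacement bound follow from the triangle inequality.

It remains to bound $\mathbb EY^4$. Call a vector $y$ *$j$-small* if it is determined by the environment up to time $t_0+j$ and

$$
\mathbb E\|y\|^2\le jv,\qquad \mathbb E\|y\|^4\le4j^2v^2+12\varepsilon^2jv .
$$

This property is preserved by averaging, and by $G_x$ when $u(x)=t_0+j$. If $y$ is $j$-small, then $a=a_{t_0+j+1}$ is centered and independent of $y$. Expanding the powers gives

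$$
\mathbb E\|y-a\|^2=\mathbb E\|y\|^2+v,\qquad \mathbb E\|y-a\|^4\le\mathbb E\|y\|^4+8v\,\mathbb E\|y\|^2+12\varepsilon^2v .
$$

So $y-a$ is $(j+1)$-small. Every vector in the definition of $Y$ is thus $j$-small for some $j\le2\tau_l$. By Lemma 1(a,b), its fourth moment is $\lesssim\varepsilon^4$. The weights in $\bar Y^2$ sum to at most one, and there are at most $12(l+1)$ runs. Jensen's inequality, followed by bounding the maximum by a sum, finishes the proof. ∎

### A.3. Recursions Across Levels

The *record* $(l,t)$ is the value of $e_l$ at the end of time $t$. Its error is $X=\|e_l-w_t^o\|$.

If $t<\tau_l$, the record is a *root*. Otherwise it was produced by an epoch starting at some $t_0$ as in Lemma 2. Its *window* is then $(t_0,t]$, its *parent* is $(l+1,t_0)$, and we put $Z=\|\psi-w_t^o\|$. A *shock* for this record is a time $u$ in its window with $\|b_u\|>16r_l$. The *chain* of a record consists of the record and its successive parents. The windows in a chain are deterministic, disjoint and consecutive.

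A root is *clean* if $X\le r_l$. Any other record is *clean* if

$$
\text{its parent is clean},\qquad B+Y\le r_l,\qquad Z\le r_l/4 .
$$

By induction, every clean record has $X\le r_l$. For a non-root with $l\ge\Lambda$, this holds because $X=Z$. For $l<\Lambda$, we have $\|\phi-w_t^o\|\le X'+B+Y\le3r_l$, so both balls in step 3 contain $w_t^o$. Hence $X\le r_l/2$, and *$X$ is at most the error of the full run*.

Fix $i$, and call level $l$ clean if $(l,i)$ is clean. If it is not, call the oldest unclean record in its chain the *source*. Let $S_l$ be the event that the source has level below $\Lambda$ and has a shock. Let $A_l$ be the event that level $l$ is unclean and $S_l$ does not occur.

In the chains of the records $(l,i)$, all roots have level at least $l_0=(i-\tau_0)/(2\tau_0)$. Their errors are at most the square-integrable variable $X_*=\|w_{k,0}-w_0^o\|+\sum_{t\le\tau_0}\|a_t+b_t\|$. Put

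$$
\beta_l=8^{-l}+16^{-l}\sum_{j\le l+12}4^j\omega_j+\mathbf 1\{l\ge l_0\}\,\mathbb E\min\{1,X_*/r_l\}^4 .
$$

The series $\sum_l4^l\,\mathbb E\min\{1,X_*/r_l\}^4\lesssim\mathbb EX_*^2/\varepsilon^2$ converges. By Lemma 1(b), for all sufficiently large $i$ we therefore have $l_0>\Lambda$ and $\sum_l4^l\beta_l\lesssim1$. We consider only such $i$.

**Lemma 3.** $\sum_l4^l\,\mathbb P(A_l)\lesssim1$.

*Proof.* Take a non-root record of level $l$ in one of these chains, and write $p=p_l$. Let $G\in\mathcal F$ be the event that its parent is clean and it has no shock.

For independent nonnegative variables, Rosenthal's inequality [22] states that $\mathbb E(\sum\xi_u)^4\lesssim(\sum\mathbb E\xi_u)^4+\sum\mathbb E\xi_u^4$. Together with Lemmas 1(c) and 2, it gives

$$
\mathbb E\big[\mathbf 1_G(B+Y)^4\big]/r_l^4\lesssim\beta_l. \tag{13}
$$

Given $\mathcal F$, the ordinary runs are independent, with root-mean-square errors at most $U=\gamma X'+s/\sqrt{m_l}+2B+Y$. Suppose that $p$ of them end within distance $z$ of $w_t^o$. Then the ball of the median has radius at most $2z$ and contains one of these points, so $Z\le3z$. Markov's inequality and a union bound give

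$$
\mathbb P(Z>3z\mid\mathcal F)\le\binom{2p-1}p(U/z)^{2p}\le(2U/z)^{2p}.
$$

Integrating yields $\mathbb E[Z^p\mid\mathcal F]\le2(6U)^p$. Now use $U\le3\max\{\gamma X',\,s/\sqrt{m_l},\,2(B+Y)\}$, $144\gamma\le1/4$ and $p\ge4$:

$$
\mathbb E\big[\min\{1,4Z/r_l\}^p\mid\mathcal F\big]\le2\Big(\frac{X'}{4r_{l+1}}\Big)^p+2\Big(\frac{72s}{\sqrt{m_l}\,r_l}\Big)^p+2\Big(\frac{144(B+Y)}{r_l}\Big)^4. \tag{14}
$$

The middle term is at most $2\cdot2^{-(1+(l-\Lambda)_+)p}\le8^{-l}$.

Let $\zeta=\mathbb E[\mathbf 1_G\min\{1,4Z/r_l\}^p]$, and set $\zeta=\beta_l$ for a root of level $l$. On $G$ we have $X'\le r_{l+1}$. If $l<\Lambda$, the first term of (14) is then at most $8^{-l}$.

If $l\ge\Lambda$, that term is at most $(X'/r_{l+1})^{p_{l+1}}$, since $p_{l+1}\le p_l$. Its expectation on $G$ is then at most the parent's value $\zeta'$. For a root parent, this follows from the definition of $\beta_{l+1}$. Any other clean parent satisfies its own event $G$ and has error equal to its own $Z$.

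In both cases $\zeta\le\zeta'+C'\beta_l$ for a universal $C'$. Hence $\zeta\lesssim\sum_{j\ge l}\beta_j$, and by (13),

$$
\mathbb P(G,\ \text{record unclean})\le\zeta+\mathbb P(G,\ B+Y>r_l)\lesssim\sum_{j\ge l}\beta_j .
$$

On $A_l$, the source is a root, or satisfies its event $G$, or has a shock at a level $j\ge\Lambda$. Thus

$$
\mathbb P(A_l)\lesssim\sum_{j\ge l}\Big(\sum_{j'\ge j}\beta_{j'}+\eta_j\mathbf 1\{j\ge\Lambda\}\Big).
$$

Multiply by $4^l$, sum over $l$, and use $\sum_l4^l\beta_l\lesssim1$ and Lemma 1(d). ∎

**Lemma 4.** $\mathbb P(S_l,\ X_l\le5r_l)\lesssim8^{-l}$.

*Proof.* On this event, let the source have level $j\in[l,\Lambda)$, a window starting at $t_0$, and a shock at $u$. Its parent is clean, so it lies within $2r_j$ of $w_{t_0}^o$. By the outer projections, $(l,i)$ lies within $3(r_l+\dots+r_j)\le6r_j$ of that parent. Hence $\|w_i^o-w_{t_0}^o\|\le13r_j$.

On the other hand, $\|a_u+b_u\|>15r_j$. So the sum of the other increments in $(t_0,i]$ has norm greater than $2r_l$.

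For fixed $j$ and $u$, that sum is independent of $q_u$ and has $\lesssim(j-l+1)\theta_l$ terms. Apply Chebyshev's inequality to its $a$-part and Markov's inequality to its $b$-part. By Lemma 1, its norm exceeds $2r_l$ with probability

$$
\lesssim(j-l+1)\,\theta_l\Big(\frac v{r_l^2}+\mathbb E\min\Big\{1,\frac{\|b_t\|}{r_l}\Big\}\Big)\lesssim(j-l+1)2^{-l}.
$$

A union bound over $u$ and $j$ gives $\sum_{j\ge l}\eta_j(j-l+1)2^{-l}\lesssim8^{-l}$. ∎

**Lemma 5.** $\sum_{l=1}^\Lambda\mathbb E[X_l^2\mathbf 1\{l\text{ clean},\,S_{l-1}\}]\lesssim\varepsilon^2$.

*Proof.* Fix $l$. Let $\chi_u$ indicate that $u$ is a shock for a record of level below $\Lambda$ in the chain of $(l-1,i)$. Each $\chi_u$ is a function of $q_u$ and vanishes unless $\|b_u\|>r_l$. The event $H_l=\{\sum_u\chi_u\ge1\}$ contains $S_{l-1}$ and depends only on the environment. Moreover,

$$
\mathbb P(H_l)\le\sum_u\mathbb E\chi_u\lesssim\sum_{l-1\le j<\Lambda}\eta_j\lesssim4^{-l}. \tag{15}
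$$

Now consider the chain of $(l,i)$. For its record of level $j$, let $x_j^2$ be the conditional mean of $X^2\mathbf 1\{\text{clean}\}$ given the environment. Let $Y^{(j)}$ be its variable from Lemma 2, and let $B^{(j)}$ be the sum of $\|b_u\|\mathbf 1\{\|b_u\|\le r_j\}$ over its window.

For $j<\Lambda$, a clean record has $B=B^{(j)}$ and is at least as accurate as its full run. Since $s^2/n_j\le r_j^2/(j+1)$, (12) and Minkowski's inequality give

$$
x_j\le\gamma x_{j+1}+\frac{r_j}{\sqrt{j+1}}+2B^{(j)}+Y^{(j)},\qquad x_\Lambda\le r_\Lambda .
$$

Unrolling and applying the Cauchy–Schwarz inequality,

$$
x_l^2\lesssim4^{l-\Lambda}r_l^2+\frac{r_l^2}{l+1}+\sum_{l\le j<\Lambda}\gamma^{j-l}\big[(Y^{(j)})^2+(B^{(j)})^2\big].
$$

We must show that $\sum_l\mathbb E[x_l^2\mathbf 1_{H_l}]\lesssim\varepsilon^2$. We treat the four terms in turn.

1. By (15), the first contributes $\lesssim\varepsilon^2\sum_{l\le\Lambda}4^{l-\Lambda}\lesssim\varepsilon^2$.
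2. By (15) and Lemma 1(d), the second contributes $\lesssim\varepsilon^2\sum_{j<\Lambda}4^j\eta_j/(j+1)\lesssim\varepsilon^2$.
3. The Cauchy–Schwarz inequality gives $\mathbb E[(Y^{(j)})^2\mathbf 1_{H_l}]\lesssim\varepsilon^2\sqrt{j+1}\,2^{-l}$. With weights $\gamma^{j-l}$, these bounds sum to $\lesssim\varepsilon^2$.
4. Bound $\mathbf 1_{H_l}$ by $\sum_u\chi_u$. For each $u$, separate from $B^{(j)}$ its term at time $u$, if there is one. The remainder is independent of $\chi_u$. Since $\mathbb E(B^{(j)})^2\lesssim\varepsilon^2$ by Lemma 1(c),
$$
\mathbb E[(B^{(j)})^2\mathbf 1_{H_l}]\lesssim4^{-l}\varepsilon^2+\theta_j\,\mathbb E[\|b_t\|^2\mathbf 1\{r_l<\|b_t\|\le r_j\}]\lesssim\varepsilon^2\Big(4^{-l}+\sum_{l<h\le j}\omega_{h+8}\Big).
$$
For each $h$, the weights $\gamma^{j-l}$ over pairs $l<h\le j$ have a universally bounded sum. Lemma 1(b) then bounds the total by $\lesssim\varepsilon^2$. ∎

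## Appendix B. Lower Bound for Arbitrary Strategies

Here $\mu=1/\lambda_{\min}$, so $s=\sigma_v/\lambda_{\min}$.

### B.1. The Problem Instance

Let $w_0^o=0$. Put $\lambda_i=\lambda_{\max}$ when $i$ is a perfect square, and $\lambda_i=\lambda_{\min}$ otherwise. Node $k$ observes

$$
x_{k,i}=w_i^o+(\sigma_v/\lambda_i)z_{k,i},
$$

with loss $\frac12\lambda_i\|w-x_{k,i}\|^2$. The vectors $z_{k,i}$ lie in the range of $Q$ and are independent of each other and of the walk. In an orthonormal basis of that range, the coordinates of $\sqrt d\,z_{k,i}$ are independent with density $f(y)=(2/\pi)(1+y^2)^{-2}$. This density has mean zero and variance one, so Assumptions 1–3 hold with $\alpha=0$.

Direct integration gives

$$
\int\frac{f(y)^2}{f(y+h)}\,dy=\int f(y)\Big(1+\frac{2yh+h^2}{1+y^2}\Big)^2dy=1+2h^2+\tfrac58h^4\le(1+h^2)^2 .
$$

Suppose that $n$ samples from non-square times are shifted by a vector $h$ in the range of $Q$. By independence and the arithmetic–geometric mean inequality, the resulting $\chi^2$-divergence satisfies

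$$
1+\chi^2\le\prod_{j=1}^d\Big(1+\frac{dh_j^2}{s^2}\Big)^{2n}\le\Big(1+\frac{\|h\|^2}{s^2}\Big)^{2dn}. \tag{16}
$$

### B.2. Proof of Theorem 2

We may assume that the limit superior is finite. Choose any $\varepsilon>0$ with $\varepsilon^2>(2/\lambda_{\max})\limsup_i\mathrm{ER}_k(i)$. Take a square time $i$ so large that $\tilde w=w_{k,i-1}-w_i^o$ has $\mathbb E\|\tilde w\|^2\le\varepsilon^2$, and such that the preceding $\lceil s^2/\varepsilon^2\rceil$ times are positive non-squares.

The increment $q_i$ is independent of $(w_{k,i-1},w_{i-1}^o)$, so $\operatorname{Tr}Q\le\varepsilon^2$. If $\varepsilon\ge s$, then $\nu\equiv1$ and $\Psi_k(\mu)\le2\varepsilon^2$. Assume from now on that $\varepsilon<s$.

*Step 1: separating the increments.* For $0\le t<i$ and $x$ in the range of $Q$, let $\mathbb E_x$ denote expectation with $q_{i-t}$ fixed at $x$. Put $g_t(x)=\mathbb E_x\tilde w$. The centered variables $g_t(q_{i-t})-\mathbb E\tilde w$ are projections of $\tilde w$ onto mutually orthogonal subspaces. Hence

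$$
\sum_tv_t\le\varepsilon^2,\qquad v_t:=\mathbb E\|g_t(q)-\mathbb E\tilde w\|^2 .
$$

By Markov's inequality and a union bound, for each $t$ there is a point $c_t$ in the range of $Q$ with

$$
\|c_t\|^2\le3\varepsilon^2,\qquad \mathbb E_{c_t}\|\tilde w\|^2\le3\varepsilon^2,\qquad \|g_t(c_t)-\mathbb E\tilde w\|^2\le3v_t .
$$

Thus $\Gamma(x)=\sum_t\|g_t(x)-g_t(c_t)\|^2$ satisfies $\mathbb E\Gamma(q)\le4\varepsilon^2$. In the same way, choose $c$ with $\|c\|^2\le2\varepsilon^2$ and $\Gamma(c)\le8\varepsilon^2$. Then $\|c-c_t\|\le4\varepsilon$ for all $t$.

*Step 2: recent increments cannot be followed.* At most $n(t)=tV_k(3t)$ samples both depend on $q_{i-t}$ and can influence $w_{k,i-1}$. Let $t\le s^2/\varepsilon^2$, and suppose that

$$
n(t)\le\frac{\rho(\|x-c_t\|)}{24d}. \tag{17}
$$

Compare the joint distributions of the other increments, the random seeds, and the samples that can influence $w_{k,i-1}$, under $q_{i-t}=x$ and under $q_{i-t}=c_t$. By (16) and (17),

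$$
\chi^2\le\Big(1+\frac{\|x-c_t\|^2}{\varepsilon^2}\Big)^{1/12}-1\le\frac{\|x-c_t\|^2}{12\varepsilon^2}.
$$

The statistic $w_{k,i-1}-(w_i^o-q_{i-t})-c_t$ is a function of these variables. Its two means are $g_t(x)+x-c_t$ and $g_t(c_t)$. Its second moment under $c_t$ is at most $3\varepsilon^2$. By the Cauchy–Schwarz inequality, the means differ by at most $\sqrt{3\varepsilon^2\chi^2}\le\|x-c_t\|/2$. Therefore

$$
\|x-c_t\|\le2\|g_t(x)-g_t(c_t)\|. \tag{18}
$$

*Step 3: summing over ages.* Fix $x$, and put $y=\|x-c\|$ and $n_*=\rho(y)/(1000d)$. From (4), $\rho(5z)\ge\rho(z)/25$ for all $z$, and $\rho(\varepsilon)\ge\rho(0)\log2$. Since $\rho$ is nonincreasing,

$$
\rho(y+4\varepsilon)\ge\rho(5\max\{y,\varepsilon\})\ge\rho(y)/40 .
$$

Both $\|x-c_t\|$ and $\|c-c_t\|$ are at most $y+4\varepsilon$. So every $t$ with $n(t)\le n_*$ satisfies $t\le s^2/\varepsilon^2$, and satisfies (17) for both $x$ and $c$. For such $t$, (18) gives

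$$
y^2\le8\|g_t(x)-g_t(c_t)\|^2+8\|g_t(c)-g_t(c_t)\|^2 .
$$

These values of $t$ are $0,\dots,t_*-1$, where $t_*\ge1$ is the least $t$ with $n(t)>n_*$. Taking $R=3t_*$ in (2) gives $T_k(n_*)\le4t_*$, and hence $T_k(\nu(y))\le4000\,d\,t_*$. Summing over $t<t_*$,

$$
y^2\,T_k(\nu(y))\le32000\,d\,\big(\Gamma(x)+\Gamma(c)\big).
$$

Setting $x=q$ and taking expectations gives $\Phi(\varepsilon,c)\le384000\,d\,\varepsilon^2$.

In all cases, $\Psi_k(1/\lambda_{\min})\le4\cdot10^5d\,\varepsilon^2$. Letting $\varepsilon^2$ decrease to $(2/\lambda_{\max})\limsup_i\mathrm{ER}_k(i)$ proves Theorem 2. ∎
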